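\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTLf}{\textsc{ltl}$_f$\xspace}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\SetN}{\mathbb{N}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\duty}{\varphi_{\mathrm{d}}}
\newcommand{\env}{\mathit{env}}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\ch}{\mathit{ch}}
\newcommand{\stopact}{\mathbf{stop}}
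\newcommand{\tp}{\operatorname{tp}}
\newcommand{\Bad}{\operatorname{Bad}}
\newcommand{\Ack}{\operatorname{Ack}}
\newcommand{\Eg}{\E_{\mathrm{g}}}
\newcommand{\Ec}{\E_{\mathrm{c}}}
\newcommand{\Qg}{Q_{\mathrm{g}}}
\newcommand{\Qc}{Q_{\mathrm{c}}}

\title{\LTLf Synthesis with Accumulating Rights Is Ackermann-Complete,\\ with a Dichotomy for Anchored Rights under Fixed Expiry Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A right is a task that an agent must stay able to carry out while it works on its duties. Existing \LTLf synthesis techniques treat a bounded number of rights. We study rights that are granted again and again from a finite catalog, pile up, may offer contradictory options, are used up when claimed, and may expire. Whenever the claims cease, the agent must finish with its duty fulfilled and all claims honored. We show that realizability is decidable and ACKERMANN-complete. We then locate the source of this cost for \emph{anchored} rights, whose tasks start either all at the grant or all at the claim. For every fixed choice of finitely many \LTLf expiry rules, the problem is either 2EXPTIME-complete, like standard \LTLf synthesis, or ACKERMANN-complete. The second case occurs exactly when the rules for claim-anchored rights allow an arbitrarily large stock of rights, each of which eventually expires, to be kept up forever. This condition is decidable. For instance, anchored rights that lapse at the end of the current shift can be handled in 2EXPTIME, whereas for rights that lapse at the end of the next shift there is no primitive recursive algorithm.
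\end{abstract}

\section{Introduction}

A warehouse robot has to complete a round of deliveries. Each time it receives a rush order, it earns the right to one maintenance break, to be taken whenever it chooses. Other jobs earn it other rights. The robot may save its rights and later claim many of them in a row, so its strategy must leave room for all of them. After each claim it must still be able to complete the deliveries, and it must still maintain the rights it has left. Finally, the warehouse has a rule on unused rights: they may last forever, or until the end of the shift, or until the end of the next shift. We ask whether a strategy for such a robot can be synthesized, and at what cost. It turns out that the cost depends drastically on that last rule.

Synthesis with duties and rights was introduced by \citet{ZD22} for Linear Temporal Logic on finite traces (\LTLf) \citep{DV13,DV15}. They treat one duty and one right, together with a further duty and a further right that arrive after a given history. Their problems are 2EXPTIME-complete, and they conclude that rights add little to the difficulty of synthesis. In their setting, realizability comes down to that of the conjunction of all the tasks. They point to multiple further rights, and to contradictory ones, as natural extensions, and observe that precomputing strategies for them can cause a combinatorial explosion.

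Related work also deals with finitely many tasks at a time. Live synthesis \citep{FKM21} and incremental \LTLf synthesis \citep{DLPPV26} compute a new strategy when a new specification arrives, and may find that there is none. Multi-property synthesis \citep{WSAPDV26} and optimal \LTLf synthesis \citep{CSTZ26} let the agent choose among a given list of conflicting goals. These techniques do not guarantee in advance that an unbounded stock of rights can be honored.

In this paper we provide such guarantees. A finite catalog describes the rights, and the environment grants copies of them at any time. Each copy can be claimed once, for one of several options, until an \LTLf expiry rule cancels it. The agent has to finish successfully whenever the claims cease. Our first result is that this infinite-state problem is decidable, and is ACKERMANN-complete (Theorem~\ref{thm:general} and Corollary~\ref{cor:ack}).

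Our main result tells when rights are as cheap as duties. \citet{ZD22} distinguish tasks enforced \emph{with respect to} a history from tasks enforced \emph{after} it. Accordingly, we call a right \emph{grant-anchored} if its options are evaluated from the grant, and \emph{claim-anchored} if they are evaluated from the claim. We call a set of expiry rules \emph{rolling} if it allows an arbitrarily large stock of copies to be kept up forever, although each of these copies eventually expires. For anchored rights and any fixed expiry rules, we prove the following (Theorem~\ref{thm:dichotomy}):
\begin{itemize}
\item if the rules of the claim-anchored rights are not rolling, then realizability is 2EXPTIME-complete;
\item if they are rolling, then realizability is ACKERMANN-complete.
\end{itemize}
There is nothing in between, and one can decide which case holds. In particular, for anchored rights, neither unbounded accumulation nor contradictory options take the problem out of 2EXPTIME. Carrying rights over to the next shift does.

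Technically, we reduce the problem to a game in which the agent's opponent spends counters. Counting pending obligations is a familiar device \citep{DL09}, and so is the use of monotonicity in games on counters \citep{ABO08,AMSS13,CS14}. Expiry makes our counters undergo resets and transfers, and resets are known to cause Ackermannian complexity \citep{Sch10}. \citet{BR21} classify reachability in counter systems by the matrices allowed as updates; here the classification is by the lifetimes that a temporal rule permits. Our 2EXPTIME bound has two ingredients. The first compresses any number of contradictory rights into exponentially many. It uses a matching argument that comes from the study of unsatisfiable CNF formulas \citep{AL86,Kul03}. The second extracts a hierarchy from any non-rolling set of rules, and interleaves an induction on this hierarchy with the induction on counters of \citet{Rac78}.

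\section{Preliminaries}

\subsection{\LTLf Basics}
\LTLf formulas are built from atoms by $\neg$, $\wedge$, $\Next$ (\emph{Next}) and $\Until$ (\emph{Until}), with the usual abbreviations, including $\Diamond\varphi\equiv\mathit{true}\Until\varphi$. A trace is a sequence of sets of atoms. We use the standard semantics on finite nonempty traces \citep{DV13}, where $\Next\varphi$ is false at the last instant. By convention, the empty trace $\epsilon$ satisfies no formula. Every formula can be translated into a DFA in doubly exponential time.

\subsection{\LTLf Synthesis with Safety Environment Specifications}
The environment controls a set $\X$ of variables and the agent a disjoint set $\Y$. In round $j$ the environment picks $X_j\subseteq\X$. The agent then either picks $Y_j\subseteq\Y$, which produces the letter $\pi_j=X_j\cup Y_j$, or performs a separate action $\stopact$. If it stops in round $n$, the resulting trace is $\pi_0\cdots\pi_{n-1}$.

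An environment specification is an \LTLf formula $\env$ that the environment has to keep true on all nonempty prefixes. We assume that it can do so. A move $X_j$ is \emph{legal} if after it the environment can still do so, whatever the agent plays. In doubly exponential time one can build a deterministic automaton, with states $S$, initial state $s_0$ and transition function $\delta$, whose current state determines the nonempty set of legal moves \citep{DDTVZ21,ZD22}. Deciding whether the agent can always stop with a trace that satisfies a given formula is 2EXPTIME-hard, already for $\env=\mathit{true}$ \citep{DV15}.

In a \emph{reachability-safety game} the agent must reach a target while visiting only safe states. On finite arenas, such games are solved in polynomial time, with memoryless strategies \citep{DDTVZ21}.

\subsection{Ackermannian Complexity}
ACKERMANN is the class of problems solvable in time $\Ack(p(n))$, where $\Ack$ is the Ackermann function and $p$ is primitive recursive. Hardness is under primitive recursive reductions, and hard problems have no primitive recursive algorithm \citep{Sch16}. We use two known results. Vectors are ordered componentwise.

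\begin{theorem}[\citealp{FFSS11}]\label{thm:dickson}
There is a primitive recursive function $p$ with the following property. Let $x_0,\dots,x_{\ell-1}\in\SetN^n$ be such that the entries of $x_i$ are at most $i+1$, and $x_i\not\le x_j$ for all $i<j$. Then $\ell\le\Ack(p(n))$.
\end{theorem}

A \emph{reset machine} is a finite automaton with counters over $\SetN$, initially zero. Each transition increments, decrements or resets one counter. A decrement is blocked if the counter is zero.

\begin{theorem}[\citealp{Sch10,Sch16}]\label{thm:reset}
Deciding whether a reset machine has a run to a given target state is ACKERMANN-hard.
\end{theorem}

\section{Synthesis with Accumulating Rights}\label{sec:general}

We use a fresh atom $c$ to mark the instant at which a right is claimed.

\begin{definition}
A \emph{right} is a triple $\rho=(g,\eta,\Phi)$, where $g\in\X$ is the \emph{grant variable}, the \emph{expiry rule} $\eta$ is an \LTLf formula over $\X$, and $\Phi$ is a finite nonempty set of \LTLf formulas over $\X\cup\Y\cup\{c\}$, called \emph{options}.
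\end{definition}

Whoever decides to exercise a right is called the \emph{holder}. This may be the agent's own deliberation or a user. In both cases the synthesized strategy has to be ready for every decision. Given a finite set $\R$ of rights, round $j$ of an \emph{execution} goes as follows.
\begin{enumerate}
\item The environment picks a legal $X_j$. For every $\rho=(g,\eta,\Phi)\in\R$ with $g\in X_j$, the \emph{copy} $(\rho,j)$ is granted. A granted copy $(\rho,i)$ is \emph{live} in round $j\ge i$ if no prefix of $X_i\cdots X_{j-1}$ satisfies $\eta$.
\item The holder makes a possibly empty sequence of \emph{claims}. Each claim names a live copy that has not been claimed before, and one of its options.
\item The agent picks $Y_j$ or stops. An agent strategy bases this choice on all moves and claims so far.
\end{enumerate}
Suppose that the agent stops in round $n$. A claim of $(\rho,i)$ with option $\varphi$, made in round $j$, is \emph{honored} if $\varphi$ is satisfied by the trace $\pi_i\cdots\pi_{n-1}$ with $c$ added to $\pi_j$. If $j=n$, then $c$ is added nowhere.

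\begin{definition}[\LTLf synthesis with accumulating rights]\label{def:problem}
A problem is a tuple $\P=(\env,\duty,\R)$, where the \emph{duty} $\duty$ is an \LTLf formula over $\X\cup\Y$. An agent strategy \emph{solves} $\P$ if, in every execution that follows it and has finitely many claims, the agent stops, the trace satisfies $\duty$, and all claims are honored. $\P$ is \emph{realizable} if such a strategy exists.
\end{definition}

The holder may postpone termination by claiming forever. However, it may also cease at any moment. So a solution is always on course to fulfill the duty and the past claims, and it stays so after any further claim.

\begin{definition}
A right is \emph{grant-anchored} if $c$ does not occur in its options. It is \emph{claim-anchored} if each of its options has the form $\Diamond(c\wedge\psi)$, where $c$ does not occur in $\psi$. In both cases it is \emph{anchored}.
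\end{definition}

Take a single grant-anchored right that has one option, never expires ($\eta=\mathit{false}$), and is granted in round $0$ only. Then Definition~\ref{def:problem} asks for a right-aware strategy in the sense of \citet{ZD22}, together with the strategies that take over after a claim. A grant in a later round gives a further right. A further duty $\psi$ that may be assigned at any time is a claim-anchored right granted in every round.

\begin{example}\label{ex:robot}
Let $x$ signal the end of a shift. The robot's right to a break is the claim-anchored right $(\mathit{Rush},\eta,\{\Diamond(c\wedge\neg\mathit{Move})\})$. With $\eta=\Diamond x$, unused breaks are lost when the shift ends. With $\eta=\Diamond(x\wedge\Next\Diamond x)$, they carry over to the next shift. The right to decide which of two aisles is served first is grant-anchored, with the conflicting options $\neg B\Until A$ and $\neg A\Until B$. To maintain it, the robot must stay out of both aisles until the copy is claimed or expires.
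\end{example}

\subsection{Synthesis Technique}\label{sec:technique}

We proceed in three steps: (\emph{i}) represent obligations by sets of types; (\emph{ii}) build a game that counts the live copies; (\emph{iii}) solve this game through a sequence of finite reachability-safety games.

\smallskip\noindent\textbf{Step 1.} Represent obligations. Let $\Gamma$ be the least set of formulas that contains $\duty$, $\neg c$ and all options, is closed under subformulas, and contains $\Next(\varphi\Until\psi)$ whenever it contains $\varphi\Until\psi$. Its size is $O(|\P|)$. Let $T=2^\Gamma$. The \emph{type} of a finite trace $w$ is $\tp(w)=\{\varphi\in\Gamma\mid w\models\varphi\}\in T$. Only $\epsilon$ has type $\emptyset$.

Write $\hat w$ for $w$ with $c$ added to its first letter, with $\hat\epsilon=\epsilon$. The type of a nonempty trace is determined by the atoms and the Next formulas in it, because $\varphi\Until\psi\equiv\psi\vee(\varphi\wedge\Next(\varphi\Until\psi))$. Also, $aw\models\Next\varphi$ iff $w\models\varphi$. Hence we can compute functions $f_a,\mu:T\to T$ such that
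\[
\tp(aw)=f_a(\tp(w))\qquad\text{and}\qquad\tp(\hat w)=\mu(\tp(w)).
\]

Let $\Bad(\varphi)=\{t\in T\mid\varphi\notin t\}$. During an execution we attach a set $F\subseteq T$ to each option $\varphi$ of each copy $(\rho,i)$. It starts as $\Bad(\varphi)$, and each letter $a$ replaces it by $f_a^{-1}(F)$. Thus in round $j$ we have $\tp(w)\in F$ iff $\pi_i\cdots\pi_{j-1}w\not\models\varphi$. The \emph{menu} of a copy is the set of the sets attached to its options.

We also keep a set $D^*\subseteq T$. It starts as $\Bad(\duty)$, each letter $a$ replaces it by $f_a^{-1}(D^*)$, and a claim of an option with set $F$ adds $\mu^{-1}(F)$ to it. By induction, $\tp(w)\in D^*$ iff continuing with $w$ and then stopping would violate the duty or a claim made so far. In particular,
\begin{equation}\label{eq:stop}
\text{stopping now fulfills the duty and honors all claims iff }\emptyset\notin D^*.
\end{equation}

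For expiry, take the disjoint union of the DFAs of the rules and delete the accepting states. We get the \emph{expiry automaton}, with states $Q$, an initial state $q_\eta$ for each rule $\eta$, and a partial transition function $q\cdot X$. A copy granted in round $i$ under rule $\eta$ is live in round $j$ iff $q_\eta\cdot X_i\cdots X_{j-1}$ is defined. We call this the \emph{state} of the copy.

\smallskip\noindent\textbf{Step 2.} Build the game.

\begin{definition}
A \emph{claim game} has a finite set $V$ of control states, some of which are \emph{final}, a finite set $C$ of counters, and a set of \emph{claims} $(v,x,v')$ with $v,v'\in V$ and $x\in C\cup\{\mathit{free}\}$. Each control state has a finite nonempty set of \emph{actions}. An action is a finite nonempty set of \emph{outcomes} $(v',r,\gamma)$, where $v'\in V$, $r$ is a partial map from $C$ to $C$, and $\gamma\in\SetN^C$.

At a \emph{position} $(v,M)\in V\times\SetN^C$, the opponent either makes a claim or passes. A claim $(v,x,v')$ changes the control state to $v'$. If $x\in C$, it requires $M(x)>0$ and decrements $M(x)$. After a pass, the agent either stops, which requires $v$ to be final, or picks an action. The opponent then picks an outcome $(v',r,\gamma)$ of the action, and the position becomes $(v',M')$, where $M'(y)=\gamma(y)+\sum_{r(x)=y}M(x)$.
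\end{definition}

A play is \emph{successful} if the agent stops. The \emph{winning region} $W$ is the set of positions from which the agent can ensure that the play is successful or has infinitely many claims.

The game $\G_\P$ has control states $(s,X,D)$, where $s\in S$, $X$ is legal in $s$, and $D\subseteq T$. Such a state is final if $\emptyset\notin D$. The counters are the pairs $(q,P)$, where $q\in Q$ and $P$ is a nonempty set of at most $|\P|$ subsets of $T$.
\begin{itemize}
\item For each $F\in P$ there is a claim on the counter $(q,P)$ that adds $\mu^{-1}(F)$ to $D$.
\item The actions correspond to the sets $Y\subseteq\Y$. Let $a=X\cup Y$ and $s'=\delta(s,a)$. There is one outcome for each $X'$ that is legal in $s'$. Its control state is $(s',X',f_a^{-1}(D))$. Its map sends $(q,P)$ to $(q\cdot X,\{f_a^{-1}(F)\mid F\in P\})$ when $q\cdot X$ is defined. For each right $(g,\eta,\Phi)$ with $g\in X'$, its vector adds one to the counter $(q_\eta,\{\Bad(\varphi)\mid\varphi\in\Phi\})$.
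\end{itemize}
For each $X$ that is legal in $s_0$ there is an \emph{initial position}. Its control state is $(s_0,X,\Bad(\duty))$, and its counters hold the copies granted by $X$.

\begin{lemma}\label{lem:game}
$\P$ is realizable iff all initial positions of $\G_\P$ are in $W$.
\end{lemma}
\begin{proof}
An execution determines a play in which $D=D^*$ and $M(q,P)$ is the number of live unclaimed copies with state $q$ and menu $P$. Conversely, a play determines an execution, move by move, if each claim on $(q,P)$ names, say, the first such copy and a matching option. Both translations preserve the number of claims. By~\eqref{eq:stop}, the agent may stop in the play exactly when stopping in the execution fulfills the duty and honors all claims. So strategies carry over in both directions.
\end{proof}

\smallskip\noindent\textbf{Step 3.} Solve the game. Let $W_k$ be the set of positions from which the agent can ensure that the play is successful or has at least $k$ claims. Then $W_0$ contains all positions, and $W_0\supseteq W_1\supseteq\dots\supseteq W$. The \emph{depth} of the game is the least $k$ with $W_k=W$.

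Write $(v,M)\equiv_k(v,M')$ if $\min(M(x),k)=\min(M'(x),k)$ for all $x\in C$. A set of positions is \emph{$k$-saturated} if it is a union of $\equiv_k$-classes. It is \emph{downward closed} if it is closed under decreasing counters.

\begin{lemma}\label{lem:basic}
The following hold in every claim game.
\begin{enumerate}
\item[(a)] If the agent follows a strategy that witnesses membership in $W_k$, and $t\le k$ claims have been made, then the current position is in $W_{k-t}$.
\item[(b)] If $W_k=W_{k+1}$, then $W_k=W$.
\item[(c)] $W_k$ is downward closed and $k$-saturated.
\item[(d)] $W_{k+1}$ is obtained from $W_k$ by solving a reachability-safety game on the $|V|(k+2)^{|C|}$ classes of $\equiv_{k+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The rest of the strategy is a witness.

(b) Follow a strategy for $W_{k+1}$ until a claim is made. By (a), the position is then in $W_k=W_{k+1}$, so the agent can start again. If there are finitely many claims, the last strategy started meets no claim, and so the play is successful.

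(c) Every move that is possible with smaller counters is possible with larger ones, and moves preserve the order. So the agent can imitate a strategy for the larger position. Next, for $t\ge1$, positions related by $\equiv_t$ allow the same moves. An outcome preserves $\equiv_t$, and a claim leads to positions related by $\equiv_{t-1}$. Thus positions related by $\equiv_k$ allow the same plays up to the $k$-th claim.

(d) Call a position \emph{safe} if all claims available in it lead into $W_k$. A position is in $W_{k+1}$ iff, when no claim is made, the agent can force a stop while visiting only safe positions. Necessity follows from (a). For sufficiency, switch to a strategy for $W_k$ after the first claim. The set of safe positions is $(k+1)$-saturated and outcomes preserve $\equiv_{k+1}$, so this game can be solved on the classes.
\end{proof}

\begin{theorem}\label{thm:general}
Realizability for \LTLf synthesis with accumulating rights is decidable and belongs to ACKERMANN. A solution, if there is one, can be computed within the same bound.
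\end{theorem}
\begin{proof}
The game $\G_\P$ has doubly exponential size. Compute $W_0,W_1,\dots$ by Lemma~\ref{lem:basic}(d). As long as $W_k\ne W_{k+1}$, Lemma~\ref{lem:basic}(c) gives a position $p_k\in W_k\setminus W_{k+1}$ whose counters are at most $k+1$. View $p_k$ as a vector in $\SetN^{|V|+|C|}$, coding the control state by a unit vector. For $k<l$ we have $p_l\in W_{k+1}$, and so $p_k\not\le p_l$ by downward closure. By Theorem~\ref{thm:dickson}, $W_\ell=W_{\ell+1}$ for some $\ell\le\Ack(p(|V|+|C|))$. This set is $W$, and Lemma~\ref{lem:game} decides realizability. The running time is elementary in $\ell+|\P|$.

A memoryless winning strategy of the last reachability-safety game is a finite table. The agent keeps track of the live copies, and looks up the $\equiv_{\ell+1}$-class of the current position in the table. Every claim then leads back into $W_\ell=W_{\ell+1}$, and after the last claim the table leads to a stop.
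\end{proof}

The game in Lemma~\ref{lem:basic}(d) is of the kind that \citet{ZD22} use for a single right. The cost of many rights thus depends on how often that construction has to be repeated, which we study next.

\section{Handling Expiry: A Dichotomy}\label{sec:dichotomy}

A \emph{policy} is a finite set $\E$ of expiry rules. We call their variables \emph{events}. Let $\alpha=\alpha_0\alpha_1\cdots$ be an infinite sequence of sets of events. A \emph{ticket} is a pair $(\eta,i)\in\E\times\SetN$. It stands for a copy that could be granted under rule $\eta$ in round $i$, and we say that it is \emph{born} at $i$. It is \emph{live} at $j\ge i$ if no prefix of $\alpha_i\cdots\alpha_{j-1}$ satisfies $\eta$, and it then has a state in the expiry automaton. It is \emph{doomed} if it eventually ceases to be live. Let $n_\alpha(j)$ be the number of doomed tickets that are live at $j$.

\begin{definition}\label{def:rolling}
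A policy is \emph{rolling} if for every $\kappa\in\SetN$ there is a sequence $\alpha$ such that $n_\alpha(j)\ge\kappa$ for all but finitely many $j$.
\end{definition}

\begin{example}\label{ex:policies}
The policy $\{\mathit{false}\}$ is not rolling, since no ticket is doomed. A fixed deadline is not rolling, since boundedly many tickets are live. The policy $\{\Diamond x\}$ is not rolling either: right after each $x$ only one ticket is live, and after the last $x$ no live ticket is doomed. Similar reasoning applies to the nested rules $\{\Diamond x,\Diamond(x\vee y)\}$.

The carry-over policy $\{\Diamond(x\wedge\Next\Diamond x)\}$ of Example~\ref{ex:robot} is rolling: let $x$ occur every $\kappa$ rounds. So is the policy $\{\Diamond x,\Diamond y\}$: let $x$ and $y$ alternate, $\kappa$ rounds apart.
\end{example}

\begin{lemma}\label{lem:decide}
It is decidable whether a policy is rolling.
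\end{lemma}
\begin{proof}
Weak cost monadic logic extends weak monadic second-order logic with positive occurrences of $|P|\le N$, for a single bound $N$. Given a sentence, it is decidable whether some value of $N$ makes it true on all infinite words \citep{VB11,KVB12}. Being live and being doomed are first-order definable. So the logic can express that for every $j$ there are $j'>j$ and finite sets $P_\eta$ ($\eta\in\E$) with $|P_\eta|\le N$, such that $i\in P_\eta$ whenever $(\eta,i)$ is doomed and live at $j'$. Some $N$ makes this true for all $\alpha$ iff $\E$ is not rolling.
\end{proof}

\begin{definition}
Let $\Eg$ and $\Ec$ be policies. An \emph{$(\Eg,\Ec)$-problem} is a problem in which every right is either grant-anchored with its rule in $\Eg$, or claim-anchored with its rule in $\Ec$.
\end{definition}

The policies are fixed. The environment specification, the duty, the number of rights and their options are all part of the input.

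\subsection{Rolling Policies}

Under a rolling policy, the environment and the holder can together store a number as a stock of copies. They keep the number by trading each copy for a new one before it expires, and they erase it by letting the stock run out.

\begin{lemma}\label{lem:hard}
If $\E$ is rolling, then realizability of $(\emptyset,\E)$-problems is ACKERMANN-hard. This holds even if every right has a single option, of the form $\Diamond(c\wedge\neg y)$ with $y\in\Y$.
\end{lemma}
\begin{proof}
Given a reset machine $\M$, we build a problem that is unrealizable iff $\M$ can reach its target state. This suffices by Theorem~\ref{thm:reset}, as ACKERMANN is closed under complement.

\smallskip\noindent\emph{Construction.} There are two \emph{accounts} for each counter $x$ of $\M$, and one extra account $0$. For each account $k$ there is an agent variable $y_k$. For each $k$ and each $\eta\in\E$ there is a right with a fresh grant variable, rule $\eta$, and option $\Diamond(c\wedge\neg y_k)$. Its copies are said to be \emph{on} $k$.

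The environment stores the state of $\M$ and, for each counter, which of its two accounts is \emph{current}. For each $k\ne0$ it also stores the set $O_k\subseteq Q$ of the states of the live copies on $k$ from earlier rounds, claimed or not. In every round it chooses the events freely, grants a copy on $0$, and \emph{charges} the account $0$. In addition it does exactly one of the following, choosing the rule of any copy that it grants.
\begin{itemize}
\item It idles.
\item It \emph{refreshes} a counter $x$: it charges the current account of $x$ and grants one copy on it.
\item It performs a transition that leaves the stored state of $\M$. An increment of $x$ grants one copy on the current account of $x$. A decrement of $x$ charges that account. A reset of $x$ makes the other account $k$ of $x$ current, and is allowed only if $O_k=\emptyset$.
\end{itemize}
There are no other grants or charges. An environment variable $\ch_k$ says that $k$ is charged. Another one, $\fin$, says that the stored state at the start of the round is the target. All of this is an initial condition together with a constraint on consecutive instants. So it is expressed by a formula $\env$, of polynomial size for fixed $\E$. Since idling is always possible, the legal moves are exactly those described. The duty is
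\[
\duty=\neg\fin\Until\Big(\neg\fin\wedge\bigvee_k(\ch_k\wedge y_k)\Big).
\]
Call a round \emph{covered} if, for every account charged in it, a copy on that account is claimed in it.

\smallskip\noindent\emph{If the target is unreachable, the problem is realizable.} The agent keeps all its variables false, except in the first uncovered round. There it sets $y_k$ for one charged account $k$ on which nothing is claimed in that round. It stops in the first later round without claims. If there are finitely many claims, then both rounds exist, because $0$ is always charged. All claims are honored.

The following invariant holds at the start of every round up to and including the first uncovered one. The transitions performed so far form a run of $\M$, and for each $x$, the number of live unclaimed copies on the current account of $x$ is at most the value of $x$. Indeed, an increment raises both numbers by one. A covered decrement uses up an existing copy, so it is not blocked and it lowers both numbers. A covered refresh does not increase the number of copies. A reset moves to an account without live copies. Extra claims and expiry only lower the number of copies. Hence $\fin$ is false up to and including the first uncovered round, and $\duty$ holds.

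\smallskip\noindent\emph{If the target is reachable, the problem is unrealizable.} Fix a run that ends at its first visit to the target, and let $K$ exceed the sum of the counters throughout the run. Choose $\alpha$ and $j_0$ such that $n_\alpha(j)\ge(K+1)|\E|$ for all $j>j_0$.

For each $i$ at which a doomed ticket is born, \emph{select} one such ticket that expires last. For $j\ge j_0$, at least $K+1$ selected tickets are live at $j+1$, and at least $K$ of these are born by $j$. Let $A_j$ consist of the $K$ tickets that expire last among the selected tickets born by $j$, with ties broken in favor of older tickets. All members of $A_j$ are live at $j+1$. Moreover, either $A_{j+1}=A_j$, or $A_{j+1}$ is obtained by replacing one member with the selected ticket born at $j+1$. We regard the members as occupying $K$ \emph{tracks}, and call a replacement a \emph{handover} on the track concerned. There is at most one handover per round, and the outgoing ticket is still live in that round. Since selected tickets are doomed, every track has infinitely many handovers.

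The environment plays the events $\alpha$ and simulates the run. Each track is either \emph{vacant} or \emph{carries} a counter $x$. The latter means that its ticket has been granted as a copy on the current account of $x$, and is unclaimed. The number of tracks that carry $x$ will equal the value of $x$, so some track is always vacant. The environment idles except in the following cases.
\begin{itemize}
\item At a handover on a track that carries $x$, the holder claims the outgoing copy. If the next transition of the run decrements $x$, the environment performs it, and the track becomes vacant. Otherwise it refreshes $x$, granting the incoming ticket.
\item At a handover on a vacant track, if the next transition increments $x$, the environment performs it, granting the incoming ticket. The track then carries $x$. If the next transition resets $x$ and is allowed, the environment performs it, and all tracks that carry $x$ become vacant.
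\end{itemize}
Every reset is eventually allowed, because the copies on the other account are doomed and no new ones are granted there. So every transition is eventually performed, and $\fin$ becomes true. In each earlier round the holder also claims the new copy on $0$. From then on, the environment idles and the holder makes no claim.

These moves do not depend on the agent's choices, and they contain finitely many claims. All rounds before $\fin$ are covered. To satisfy $\duty$, the agent must set $y_k$ in one of these rounds for a charged $k$, and this dishonors a claim. Hence no strategy solves the problem.
\end{proof}

\subsection{Synthesis Technique for Non-Rolling Policies}

Fix an arbitrary policy $\Eg$ and a non-rolling policy $\Ec$, whose expiry automata have states $\Qg$ and $\Qc$. Fix $\kappa\ge1$ such that, for $\Ec$, every $\alpha$ has $n_\alpha(j)<\kappa$ for infinitely many $j$. Let $\P$ be an $(\Eg,\Ec)$-problem.

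The game $\G_\P$ has doubly exponentially many counters, and so far we have only an Ackermannian bound on its depth. We remove both obstacles as follows: (\emph{i}) derive a hierarchy of levels from $\Ec$; (\emph{ii}) compress the grant-anchored copies into the control state; (\emph{iii}) use the levels to bound the depth.

\smallskip\noindent\textbf{Step 1.} Compute the levels. The \emph{census} at time $j$ is the map $z:\Qc\to\{0,\dots,\kappa\}$ that counts the live tickets of $\Ec$ in each state, up to $\kappa$. The census at time $j+1$ is determined by the census at time $j$ and by $\alpha_j$. Thus the censuses reachable from the census at time $0$ form a deterministic automaton. Let $h$ be their number, which depends only on $\Ec$ and $\kappa$.

\begin{lemma}\label{lem:levels}
The reachable censuses can be assigned \emph{levels} $1,\dots,h$ with the following property. Suppose that $z$ has level $i$, that $z(q)=\kappa$, and that reading a word $u$ from $z$ visits only censuses of level at least $i$, the last one included. Then $q\cdot u$ is defined.
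\end{lemma}
\begin{proof}
Let $\Omega$ be a nonempty set of reachable censuses. Call $z\in\Omega$ \emph{fragile} if there are $q$ and $u$ such that $z(q)=\kappa$, reading $u$ from $z$ stays in $\Omega$, and $q\cdot u$ is undefined. We show that some member of $\Omega$ is not fragile.

Otherwise, start with a word that leads to some $z\in\Omega$. Append a shortest word $u$ witnessing that $z$ is fragile. This leads to a member of $\Omega$, so we can repeat forever. Each appended word is nonempty, and we get an infinite sequence $\alpha$. At the start of each appended word, at least $\kappa$ tickets are in the corresponding state $q$. They are doomed, and they stay live until the last letter of that word is read. Hence $n_\alpha(j)\ge\kappa$ for all large $j$, contrary to the choice of $\kappa$.

Now, for $i=1,\dots,h$, let $\Omega$ be the set of censuses that have no level yet, and give level $i$ to a member that is not fragile.
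\end{proof}

\smallskip\noindent\textbf{Step 2.} Compress the grant-anchored copies. For anchored rights, the update of $D^*$ can be simplified without affecting~\eqref{eq:stop}. A claim of a grant-anchored option adds its current set $F$, and a claim of $\Diamond(c\wedge\psi)$ adds $\Bad(\psi)$. We use this version from now on.

Even recording which menus are present would take triply exponentially many control states. To avoid this, consider a finite family $\N$ of menus, with repetitions allowed. Let $U(\N)\subseteq T$ be the union of all the sets in all its menus. Call $\N$ \emph{closed} if one can pick one set from each of its menus so that the picked sets have union $U(\N)$. In a closed family, a single choice of options is as demanding as all the options together. The next lemma is the matching argument behind Tarsi's lemma and matching autarkies \citep{AL86,Kul03}.

\begin{lemma}\label{lem:hall}
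Every finite family of at least $|T|$ menus has a nonempty closed subfamily.
\end{lemma}
\begin{proof}
Take a minimal nonempty subfamily $\N$ with $|U(\N)|\le|\N|$. One exists, since the whole family satisfies this inequality. Join $t\in U(\N)$ to a menu of $\N$ if some set of the menu contains $t$.

Suppose that the set $\N_A$ of neighbors of some $A\subseteq U(\N)$ satisfies $|\N_A|<|A|$. Then $A$ is nonempty, and so is $\N_A$. Moreover,
\[
|U(\N\setminus\N_A)|\le|U(\N)|-|A|<|\N|-|\N_A|.
\]
So $\N\setminus\N_A$ is nonempty, and it contradicts minimality. By Hall's theorem, the elements of $U(\N)$ can therefore be matched to distinct menus. From the menu matched to $t$, pick a set that contains $t$. From the other menus, pick any set.
\end{proof}

The \emph{compressed game} $\G$ has control states $(s,X,D,z,(U_q,L_q)_{q\in\Qg})$. Here $s$, $X$ and $D$ are as in $\G_\P$, and $z$ is a reachable census. The \emph{pool} $U_q$ is a subset of $T$, and the \emph{list} $L_q$ is a family of fewer than $|T|$ menus. A control state is final if $\emptyset\notin D$. The counters are the pairs $(\rho,q)$, where $\rho$ is a claim-anchored right and $q\in\Qc$. There are three kinds of claims.
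\begin{itemize}
\item For each option $\Diamond(c\wedge\psi)$ of $\rho$ and each $q\in\Qc$, a claim on the counter $(\rho,q)$ adds $\Bad(\psi)$ to $D$. Its effect on the control state does not depend on $q$.
\item A \emph{list claim} removes a menu from some $L_q$, and adds one of its sets to $D$. It is free.
\item A \emph{pool claim} adds some $U_q$ to $D$. It is also free.
\end{itemize}
Actions and outcomes are indexed by $Y$ and $X'$ as in $\G_\P$, and they update $s$, $X$ and $D$ in the same way. In addition, an outcome does the following, where $a=X\cup Y$.
\begin{enumerate}
\item It advances $z$ by $X$ and applies $f_a^{-1}$ to all pools and to all sets in the lists.
\item It moves the counter $(\rho,q)$ to $(\rho,q\cdot X)$, and moves $U_q$ and $L_q$ to $q\cdot X$. Pools that meet are united, and lists that meet are concatenated. If $q\cdot X$ is undefined, the item is dropped.
\item For each right $\rho=(g,\eta,\Phi)$ with $g\in X'$, it increments $(\rho,q_\eta)$ if $\rho$ is claim-anchored, and otherwise adds the menu $\{\Bad(\varphi)\mid\varphi\in\Phi\}$ to $L_{q_\eta}$.
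\item While some $L_q$ has at least $|T|$ menus, it removes a nonempty closed subfamily $\N$ from $L_q$, chosen by a fixed rule, and adds $U(\N)$ to $U_q$.
\end{enumerate}
The initial positions start from $(s_0,X,\Bad(\duty))$, the census at time $0$, and empty pools, lists and counters. Items 3 and 4 are then applied to the grants in $X$.

\begin{lemma}\label{lem:compressed}
$\P$ is realizable iff all initial positions of $\G$ are winning. For fixed policies, $\G$ has $O(|\P|)$ counters and can be built in time $2^{2^{O(|\P|)}}$.
\end{lemma}
\begin{proof}
There are at most $2^{|\P||T|}$ menus, and so at most $(2^{|\P||T|}+1)^{|T|}$ lists. Since $|T|=2^{O(|\P|)}$ and $\Qg$, $\Qc$, $h$ are fixed, the size of $\G$ is doubly exponential. In item 4, a list has at most $|\Qg||T|+|\P|$ menus, so exhaustive search finds a closed subfamily within the time bound.

For the equivalence, we run an execution and a play side by side, with the same letters. The counters count the live unclaimed claim-anchored copies. Each entry of $L_q$ is the menu of a distinct live unclaimed grant-anchored copy in state $q$. When item 4 removes the entry, we call the copy \emph{pooled}, and we \emph{designate} an option of it that yields the set picked from its menu. Every live unclaimed grant-anchored copy is listed or pooled.

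Consider the live pooled copies in state $q$, claimed or not. Then $U_q$ is the union of the sets of all their options, and it is also the union of the sets of their designated options. Item 4 preserves this by the definition of a closed family. Items 1 and 2 preserve it because preimages commute with unions, and because copies in the same state move and expire together.

($\Leftarrow$) Take a winning strategy in $\G$. When the holder claims a pooled copy in state $q$, make the pool claim for $q$ in the play. Copy all other claims directly. This maintains $D^*\subseteq D$. If the execution has finitely many claims, then so does the play. The agent therefore stops with $\emptyset\notin D$, and~\eqref{eq:stop} applies.

($\Rightarrow$) Take a solution of $\P$. When the opponent makes the pool claim for $q$, let the holder claim all live pooled copies in state $q$ that are still unclaimed, each with its designated option. Copy all other claims directly. Pooled copies are only ever claimed with their designated options, so this maintains $D^*=D$. If the play has finitely many claims, then so does the execution. The agent therefore stops, and by~\eqref{eq:stop} it stops only in a final state.
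\end{proof}

Note that a pool enters $D$ only through a claim. Treating it as a duty right away would be wrong: the agent must terminate when nothing is claimed, even if the grants go on forever.

\smallskip\noindent\textbf{Step 3.} Bound the depth. The \emph{level} of a position is the level of its census $z$. A position is \emph{consistent} if $M(\rho,q)\le z(q)$ for all $\rho$ and all $q$ with $z(q)<\kappa$. The initial positions are consistent. All moves preserve consistency, since each right is granted at most once per round and counters move like tickets. From now on we consider only consistent positions. Lemma~\ref{lem:basic} remains valid, with the same proof.

The idea is as follows. At level $i$, a large counter cannot expire until the play drops below level $i$. Until then, its right might as well be free. If instead no counter is large, there are few possible positions, and between visits to them the play stays above level $i$. In the first case we get rid of a right, and in the second of a level.

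\begin{lemma}\label{lem:depth}
Suppose that $\G$ has control states $V$, $d$ claim-anchored rights and $m$ counters. Let $B_0=\max(|V|,\kappa,2)$. Then the depth of $\G$ is at most $B_0^{\,e}$, where $e=(3m+6)^{(d+2)^h}$.
\end{lemma}
\begin{proof}
Let $1\le i\le h+1$, let $J$ be a set of claim-anchored rights, and let $Z$ be a downward closed set of positions of level less than $i$. The game $\G[i,J,Z]$ differs from $\G$ in two ways.
\begin{itemize}
\item Claims of claim-anchored rights outside $J$ are free: they neither test nor decrement a counter. Outcomes still update all counters.
\item The play ends as soon as the position has level less than $i$. It is then successful iff this position is in $Z$. Stopping earlier is still successful.
\end{itemize}
The sets $W$ and $W_k$, and the depth, are defined as before. Lemma~\ref{lem:basic}(a) and (b) hold with the same proofs. If $Z$ is $B$-saturated, then the proof of Lemma~\ref{lem:basic}(c) shows that $W_k$ is downward closed and $(B+k)$-saturated. Indeed, positions related by $\equiv_{B+k}$ are still related by $\equiv_B$ after at most $k$ claims.

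Define $e(h+1,j)=e(i,-1)=1$, and for $i\le h$ and $j\ge0$ define
\[
e(i,j)=(3m+6)\cdot e(i,j-1)\cdot e(i+1,j).
\]
We prove the following by induction on $(h+1-i)+|J|$:
\begin{equation}\label{eq:ind}
\text{if $B\ge B_0$ and $Z$ is $B$-saturated, then $\G[i,J,Z]$ has depth at most }B^{e(i,|J|)}.
\end{equation}
For $i=h+1$, every play ends at once, so the depth is at most $1$. Let $i\le h$ and $\HH=\G[i,J,Z]$. Put
\[
a=e(i,|J|-1),\quad b=e(i+1,|J|),\quad \ell_1=B^a,\quad B'=B+\ell_1,\quad \ell_2=(B')^b.
\]
Call a position of level $i$ \emph{large} if $M(\rho,q)\ge B'$ for some $\rho\in J$ and some $q$.

\smallskip\noindent\emph{(i) Every large position in $W_{\ell_1}(\HH)$ is in $W(\HH)$.}
Let $p$ be such a position, with $\rho\in J$ and $M(\rho,q)\ge B'$. Since $B'\ge\kappa$, consistency gives $z(q)=\kappa$. Let $\HH'=\G[i,J\setminus\{\rho\},Z]$. By induction, $\HH'$ has depth at most $\ell_1$.

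We first show that $p\in W_{\ell_1}(\HH')$. The agent plays $\HH'$ by following its strategy in an imagined play of $\HH$. In the imagined play, each claim of $\rho$ is paid from the counter $(\rho,q\cdot u)$, where $u$ is the word of events read since $p$. By Lemma~\ref{lem:levels}, $q\cdot u$ is defined as long as the play has not ended. After $t\le\ell_1$ claims, this counter is at least $B'-t\ge B$. So the first $\ell_1$ claims can be imitated. Until then, the real and imagined positions differ at most in this counter, where both values are at least $B$; if the last move drops the counter, they are equal. Hence they are related by $\equiv_B$, and one is in $Z$ iff the other is. Thus $p\in W_{\ell_1}(\HH')=W(\HH')$.

It remains to note that $W(\HH')\subseteq W(\HH)$. The agent plays $\HH$ by imagining that the claims of $\rho$ are free. The real counters never exceed the imagined ones, and $Z$ is downward closed.

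\smallskip\noindent\emph{(ii) For $k\ge\ell_1$, the set $Z_k$ of positions of level at most $i$ in $W_k(\HH)$ is $B'$-saturated.}
Below level $i$, this set equals $Z$. Take positions $p\equiv_{B'}p'$ of level $i$. Either both are large or neither is. On large positions, $W_k(\HH)$ agrees with $W_{\ell_1}(\HH)$ by (i), and the latter set is $B'$-saturated. If neither is large, then $p$ and $p'$ have the same counters for all rights in $J$. Outcomes do not mix the counters of different rights, and the counters of rights outside $J$ are never tested or decremented. So $p$ and $p'$ allow the same plays, along which the positions remain related by $\equiv_B$. Hence $p\in W_k(\HH)$ iff $p'\in W_k(\HH)$.

\smallskip\noindent\emph{(iii) If $k\ge\ell_1$ and $Z_k=Z_{k+\ell_2+1}$, then $\HH$ has depth at most $k+\ell_2$.}
The set $Z_k$ is downward closed. Let $\HH''=\G[i+1,J,Z_k]$. By (ii) and induction, $\HH''$ has depth at most $\ell_2$. We have
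\[
W_{k+\ell_2}(\HH)\;\subseteq\;W_{\ell_2}(\HH'')\;=\;W(\HH'')\;\subseteq\;W_{k+\ell_2+1}(\HH).
\]
For the first inclusion, follow the strategy for $\HH$. If the play reaches a level at most $i$ after fewer than $\ell_2$ claims, then by Lemma~\ref{lem:basic}(a) the position is in $W_k(\HH)$, and hence in $Z_k$. For the last inclusion, follow the strategy for $\HH''$. If the play reaches a level at most $i$, then the position is in $Z_k=Z_{k+\ell_2+1}$, and the agent switches to a strategy for $W_{k+\ell_2+1}(\HH)$. In both cases, plays that stay above level $i$ are the same in the two games. Now Lemma~\ref{lem:basic}(b) gives (iii).

\smallskip\noindent\emph{(iv) Counting.}
The relation $\equiv_{B'}$ has at most $N=|V|(B'+1)^m$ classes. The sets $Z_k$ for $k=\ell_1+t(\ell_2+1)$, with $t=0,\dots,N+1$, form a decreasing chain of unions of classes. So two consecutive ones are equal. By (iii), the depth of $\HH$ is at most $\ell_1+(N+1)(\ell_2+1)$.

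Since $B\ge2$, we have $B'\le B^{2a}$ and $B'+1\le B^{3a}$. Since also $B\ge|V|$, we get $N+1\le B^{3ma+2}$ and $\ell_2+1\le B^{2ab+1}$. The depth is therefore at most
\[
B^{3ma+2ab+4}\le B^{(3m+6)ab}=B^{e(i,|J|)}.
\]
This proves~\eqref{eq:ind}.

\smallskip
Finally, the numbers $1+\log_{3m+6}e(i,j)$ satisfy Pascal's recurrence, with boundary values $1$. So they equal $\binom{j+h+2-i}{j+1}$. As $\binom{d+h+1}{h}\le(d+2)^h$, we obtain $e(1,d)\le e$. The lemma follows from~\eqref{eq:ind} with $i=1$, $Z=\emptyset$, $B=B_0$, and $J$ the set of all claim-anchored rights.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:dichotomy}
Fix policies $\Eg$ and $\Ec$.
\begin{enumerate}
\item If $\Ec$ is not rolling, then realizability of $(\Eg,\Ec)$-problems is 2EXPTIME-complete, and a solution, if there is one, can be computed in doubly exponential time.
\item If $\Ec$ is rolling, then realizability of $(\Eg,\Ec)$-problems is ACKERMANN-complete.
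\end{enumerate}
Given the policies, it is decidable which case holds.
\end{theorem}
\begin{proof}
\emph{Membership.} In the second case, apply Theorem~\ref{thm:general}. In the first case, build the compressed game $\G$. By Lemma~\ref{lem:compressed}, $|V|$ is doubly exponential in $|\P|$, while $d$ and $m$ are linear. Since $h$ and $\kappa$ are constants, Lemma~\ref{lem:depth} bounds the depth $\ell$ of $\G$ by $2^{2^{\mathrm{poly}(|\P|)}}$. We compute $W$ by solving $\ell+1$ reachability-safety games, each on at most $|V|(\ell+2)^m$ classes. This takes doubly exponential time. The last game yields a table as in Theorem~\ref{thm:general}, and the proof of Lemma~\ref{lem:compressed} turns the table into a solution of $\P$.

\emph{Hardness.} The problems with $\R=\emptyset$ include standard \LTLf synthesis, which gives the first case. Lemma~\ref{lem:hard} gives the second.

The last statement is Lemma~\ref{lem:decide}.
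\end{proof}

Together with Example~\ref{ex:policies} and Theorem~\ref{thm:general}, this has the following consequences.

\begin{corollary}\label{cor:free}
For anchored rights that never expire, realizability is 2EXPTIME-complete. No bound on the number of copies is needed, and the options may contradict each other.
\end{corollary}

\begin{corollary}\label{cor:ack}
Realizability for \LTLf synthesis with accumulating rights is ACKERMANN-complete. This already holds for claim-anchored rights with one option each and the common expiry rule $\Diamond(x\wedge\Next\Diamond x)$. With the common rule $\Diamond x$ instead, that case is 2EXPTIME-complete.
\end{corollary}

Corollary~\ref{cor:ack} also shows that looking a few claims ahead is not enough in general. No primitive recursive function of $|\P|$ bounds the depth of $\G_\P$, since otherwise the algorithm of Theorem~\ref{thm:general} would be primitive recursive.

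\section{Conclusion}

We have shown that an agent can be synthesized in advance to honor an unbounded stock of consumable rights drawn from a finite catalog. For anchored rights and fixed expiry rules, we have determined exactly how far the 2EXPTIME bound of \citet{ZD22} extends. It survives unbounded accumulation, contradictory options, and every non-rolling policy. Under every rolling policy for claim-anchored rights, the problem becomes ACKERMANN-complete. The criterion concerns the expiry rules alone, so a designer can check it before writing any duty or option.

Two questions remain open. In our doubly exponential bound, the degree of the polynomial in the top exponent depends on the policy, and we have not determined the complexity when non-rolling policies are part of the input. Also, rights that are not anchored are covered by our decidability result, but not by the dichotomy. Classifying them would require a criterion on the options as well as on the expiry rules.

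\end{document}
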